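# A derivative-free method beyond the extragradient rate for sparse Lipschitz equations with a Minty solution and an unknown sparsity pattern

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider an $L$-Lipschitz system of equations with a convex constraint and a feasible Minty solution within distance $R$ of the starting point. The extragradient method reaches residual $\varepsilon$ with $O(\lambda^2)$ evaluations, where $\lambda=LR/\varepsilon$. We show that sparsity alone lowers this exponent. Suppose that the Jacobian pattern, diagonal included, has at most $s$ entries per row and $d$ per column, with $s$ and $d$ fixed. A randomized derivative-free method that is not given the pattern then needs only $\lambda^{2-2/(3s+1)}$ evaluations, up to factors polylogarithmic in $\lambda$ and the dimension. For $d\ge s\ge2$, every method needs $\Omega(\lambda^{2-8/(s+3)})$ evaluations on this class, so the gain of order $1/s$ is optimal. Under the same sparsity assumption, the black-box exponent $1$ drops to $1-1/(3s+1)$ for strongly monotone equations, unconstrained monotone equations and monotone complementarity problems. The gain concerns evaluations; the remaining work is polynomial in exact arithmetic.

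**Keywords:** derivative-free method; nonlinear monotone equations; Minty condition; sparse Jacobian; evaluation complexity

**Mathematics Subject Classification:** 65H10, 90C56, 90C60

## 1. Introduction

Let $P:\mathbb R^n\to\mathbb R^n$ be available only through its values, and let $U\subseteq\mathbb R^n$ be closed and convex. Starting from $u_0\in U$, we seek a solution of

$$P(u)=0,\qquad u\in U. \tag{1.1}$$

The norm $\|\cdot\|$ is Euclidean, and $\Gamma_C$ is the projection onto $C$. We make three assumptions.

**(A1)** $\|P(u)-P(v)\|\le L\|u-v\|$ for all $u,v\in\mathbb R^n$.

**(A2)** There are $\hat u\in U$ with $\|\hat u-u_0\|\le R$ and $\mu\in[0,L]$ such that

$$P(v)^T(v-\hat u)\ge\mu\|v-\hat u\|^2\quad\text{for all }v\in\mathbb R^n. \tag{1.2}$$

**(A3)** Each component $P_i$ depends only on the variables in a set of at most $s$ indices that contains $i$. Each index belongs to at most $d$ of these sets.

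The numbers $L,R,\mu,s,d$ are known, but the sets in (A3) are not. For $\mu=0$, inequality (1.2) is the Minty condition. It holds at every zero of a monotone or pseudomonotone mapping. We write $\lambda=LR/\varepsilon\ge1$ and $\kappa=L/\mu$. The symbol $\widetilde O$ hides constants depending on $s,d$ and powers, depending on $s$, of logarithms of $n$ and of the other parameters.

Many derivative-free methods for (1.1) combine a cheap search direction with the hyperplane projection of Solodov and Svaiter [2]. For instance, Awwal et al. [1] derive a direction from the DFP formula and prove global convergence for Lipschitz monotone mappings. Their method treats $P$ as unstructured, although no equation in their eleven test problems has more than three unknowns. This raises the question of whether such sparsity can reduce the worst-case number of evaluations.

Without sparsity, the extragradient method [3] obtains $\|P(u)\|\le\varepsilon$ in $O(\lambda^2)$ evaluations under the Minty condition; see [4]. For unconstrained monotone equations $O(\lambda)$ evaluations suffice [5], and strongly monotone equations can be solved with $O(\kappa)$ evaluations per digit [6]. The last two bounds have matching black-box lower bounds [5, 7, 8].

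Sparsity has long been used in Jacobian estimation [9] and in sparse and partitioned quasi-Newton updates [10, 11]. The fast convergence of these methods is local and requires smoothness. Jiang and Mokhtari [12] obtain global quasi-Newton gains, which require a Lipschitz Jacobian and depend polynomially on $n$. Chen and Toint [13] show that partial separability can be used without worsening the complexity order of adaptive regularization. The closest result we know is that of Dong et al. [14]. They minimize a sum of convex functions of few variables with nearly linearly many subgradient calls to individual summands. They need a known decomposition into convex terms, and the terms are queried sequentially. Under (A1)–(A3) no such decomposition need exist.

The contributions of this paper are as follows. All upper bounds assume (A1)–(A3) and hold with probability at least $2/3$.

- A feasible point with residual at most $\varepsilon$ is found with $\widetilde O(\lambda^{2-2/(3s+1)})$ evaluations.
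- For $d\ge s\ge2$, every randomized method needs $\Omega(\lambda^{2-8/(s+3)})$ evaluations on this class, even when the pattern is given.
- If $\mu>0$, then $\widetilde O(\kappa^{1-1/(3s+1)})$ evaluations suffice to approximate $\hat u$.
- For unconstrained monotone equations and monotone complementarity problems, $\widetilde O(\lambda^{1-1/(3s+1)})$ evaluations suffice.

The main idea is to treat large and small moves separately. Each coordinate makes few large moves, and a coarse table of $P$ predicts their effect. Small moves are numerous, but (1.2) remains true when any subset of them is undone. This forces the corresponding sparse secant vectors to be nearly orthogonal to $u-\hat u$, and a variable metric exploits that fact.

Several tools are borrowed: the search direction of Solodov and Tseng [15], column grouping [9], prediction of the next value [16], the determinant estimate of Hazan et al. [17], the solution of variational inequalities in expectation [18], and exhaustive learning of functions of few variables (see [19]).

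Section 2 presents the method and its complexity. Section 3 constructs worst-case test problems. Section 4 treats monotone and complementarity problems, and Section 5 concludes.

## 2. Proposed method and its complexity results

To cover complementarity problems at the same time, fix a known product $\Omega$ of closed intervals. In (A2) we now require $\hat u\in U\cap\Omega$, and we need (1.2) only for $v\in\Omega$. The residual is

$$r(u):=2L\Big(u-\Gamma_\Omega\big(u-\tfrac1{2L}P(u)\big)\Big).$$

Problem (1.1) is the case $\Omega=\mathbb R^n$, where $r=P$.

Replacing $P(u)$ by $P(u_0+Ru)/(LR)$, we assume $L=R=1$ and $u_0=0$ until Theorem 2.7. Let $X:=\{u\in U:\|u\|\le1\}$. Following [15], define

$$y(u):=\Gamma_\Omega\big(u-\tfrac12P(u)\big),\qquad F(u):=2(u-y(u))-P(u)+P(y(u)). \tag{2.1}$$

One value of $F$ costs two values of $P$. Progress will be measured by

$$Q(u):=F(u)^T(u-\hat u).$$

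For $0<h\le1$, let $\mathcal G$ be the set of numbers $\pm n^{-1/2}((1+h)^l-1)$, $l=0,1,\dots$. Let $[u]$ be obtained by rounding each coordinate of $u$ toward zero onto $\mathcal G$. Then

$$|[u]_j-u_j|\le h(|u_j|+n^{-1/2}). \tag{2.2}$$

Put $\widetilde P(u):=P([u])$, and define $\widetilde y,\widetilde F$ by (2.1) with $\widetilde P$ in place of $P$. Absolute values of vectors, and inequalities between vectors, are componentwise.

**Lemma 2.1.** *Let $m:=\max\{s,d\}^2$.*

*(i) The mappings $r$ and $F$ are Lipschitz with constants $5$ and $8$. Moreover,*

$$Q(u)\ge\tfrac14\|F(u)\|^2+\tfrac3{16}\|r(u)\|^2,\qquad Q(u)\ge\tfrac\mu3\|u-\hat u\|^2. \tag{2.3}$$

*(ii) The components $F_i,\widetilde F_i$ depend only on the variables in a set $B_i\ni i$. The sets $B_i$ and $C_j:=\{i:j\in B_i\}$ have at most $m$ elements.*

*(iii) There is $c_0=c_0(s,d)\ge1$ such that, for every $a\in[0,1]^n$,*

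$$\sum_i\sup_{|u|\le a}|F_i(u)-\widetilde F_i(u)|^2\le c_0h^2(1+\|a\|^2). \tag{2.4}$$

*On $[-1,1]^n$, the mapping $\widetilde F$ is determined by the values of $P$ on $(\mathcal G\cap[-s-4,s+4])^n$.*

*Proof.* The mapping $y$ is $3/2$-Lipschitz, which gives the two constants. Write $y,r,F$ for the values at $u$. The projection inequality gives $(r-P(u))^T(y-\hat u)\ge0$. Together with (1.2), this yields $F^T(y-\hat u)\ge\mu\|y-\hat u\|^2$. Since $\|F-r\|\le\|r\|/2$,

$$F^T(u-y)=\tfrac14\big(\|F\|^2+\|r\|^2-\|F-r\|^2\big)\ge\tfrac14\|F\|^2+\tfrac3{16}\|r\|^2.$$

Adding these inequalities and using $\|u-\hat u\|^2\le2\|y-\hat u\|^2+\|r\|^2/2$ proves (2.3). In particular, $F(\hat u)=0$ and $y(\hat u)=\hat u$, so $\|y(0)\|\le5/2$.

Let $A$ be the $0$–$1$ matrix of the pattern in (A3). Part (ii) holds with the row supports of $A^2$. We also have $\|A\|\le\sqrt{sd}$ and $|P(u)-P(v)|\le A|u-v|$.

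For (iii), set

$$e:=n^{-1/2}(1,\dots,1)^T,\qquad p:=A(a+e),\qquad a':=|y(0)|+a+\tfrac12Aa.$$

If $|u|\le a$, then (2.2) and $|[u]|\le a$ give

$$|\widetilde P(u)-P(u)|\le hp,\qquad|\widetilde y(u)-y(u)|\le\tfrac12hp,\qquad|\widetilde y(u)|\le a'.$$

Hence $|\widetilde F(u)-F(u)|\le h\big(2p+A(a'+e)+\tfrac12Ap\big)$. The right side does not depend on $u$, and taking its norm proves (2.4). The last assertion follows from $a'_j\le s+4$. □

The next lemma replaces knowledge of the pattern. A variable is *essential* for a function on a product set if changing only that variable can change the value.

**Lemma 2.2.** *Let $Z=\prod_jZ_j$ with $1\le|Z_j|\le N$. Suppose that each component of $T:Z\to\mathbb R^n$ has at most $p$ essential variables. With probability at least $1-\eta$, these variables and the tables of all components can be recovered from $2q$ evaluations, where*

$$q:=\lceil N^p\log(2n^{p+1}N^p/\eta)\rceil.$$

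*For fixed $p$, the work is polynomial in $n$ and $q$.*

*Proof.* We may assume $p\le n$. Draw two batches of $q$ independent uniform points of $Z$. Except with probability $n^pN^pe^{-q/N^p}\le\eta/2$, the first batch displays every assignment on every set $S$ of $p$ variables. Define a candidate $T_{i,S}(z)$ as the value of $T_i$ at the first sample that agrees with $z$ on $S$. If $S$ contains all essential variables, the candidate is correct.

Suppose that an essential variable $j$ is missing from $S$. Some assignment to the other essential variables makes $T_i$ nonconstant in $z_j$, whereas the candidate does not depend on $z_j$. The candidate is therefore wrong at a uniform point with probability at least $N^{-(p-1)}N^{-1}$. The second batch rejects all such candidates, except with probability $n^{p+1}e^{-q/N^p}\le\eta/2$. The essential variables can be read from any surviving table. □

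Given the number $K$ of iterations, put $\chi:=m^2$, $\Lambda:=\log(6nK)$ and

$$\theta:=\tfrac12K^{-1/(3s)},\quad\sigma:=\frac{\theta}{6(\chi+1)},\quad\tau:=\frac{\theta\sigma}{200m^2\Lambda},\quad h:=\frac{\theta\tau}{\sqrt{8mc_0\Lambda}}. \tag{2.5}$$

Each coordinate of the iterates $u_k$ is assigned a scale $\rho_{k,j}$ by

$$a_{k,j}:=\max_{0\le l\le k}|u_{l,j}|,\qquad\rho_{k,j}^2:=\frac1n+a_{k,j}^2+\sum_{l=1}^k(u_{l,j}-u_{l-1,j})^2. \tag{2.6}$$

For $\beta>0$, let $\phi_\beta$ be the Huber function

$$\phi_\beta(t):=\begin{cases}t^2/(2\beta),&|t|\le\sigma\beta,\\ \sigma|t|-\sigma^2\beta/2,&|t|>\sigma\beta.\end{cases}$$

It is convex and differentiable, and $0\le\phi_\beta(t)\le\sigma|t|$. The coordinate vectors are denoted by $\mathbf e_j$.

---

**Algorithm 1: Sparse secant method.**

**Input:** $K\ge1$ and the parameters (2.5). Every use of Lemma 2.2 has $\eta=1/(12K+12)$.

**Step 0:** Recover $P$ on the finite grid in Lemma 2.1(iii), using Lemma 2.2 with $p=s$. Evaluate $F(u_0)$. Set $\Psi_0(x):=\theta\|x\|^2$ and $k:=1$.

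**Step 1:** For $u\in X$, call $j$ *fast* if $|u_j-u_{k-1,j}|>\tau\rho_{k-1,j}$. Let $w_k(u)$ agree with $u$ on the fast coordinates and with $u_{k-1}$ on the others. Define

$$\begin{aligned}
H_k(u)&:=F(u_{k-1})+\widetilde F(w_k(u))-\widetilde F(u_{k-1}),\\
S_k(u)_j&:=u_j-u_{k-1,j}+\operatorname{sign}(u_j)\max\{|u_j|-a_{k-1,j},0\},\\
V_k(u)&:=H_k(u)+\nabla\Psi_{k-1}(u)+10\theta S_k(u).
\end{aligned}$$

**Step 2:** Let $M$ be the bound on $\|V_k\|$ from Remark 2.3, and let $J:=\lceil(2MK/\theta)^2\rceil$. Starting from $x_1=u_{k-1}$, compute

$$x_{l+1}:=\Gamma_X\Big(x_l-\frac{2}{M\sqrt J}V_k(x_l)\Big).$$

Choose $u_k$ uniformly among $x_1,\dots,x_J$.

**Step 3:** Put $w_k:=w_k(u_k)$ and $\xi:=u_k-w_k$. Recover $F$ on $\prod_j\{w_{k,j},u_{k,j}\}$, using Lemma 2.2 with $p=m$ and $N=2$.

Color the indices with $1,\dots,\chi$ so that, for each $i$, the set consisting of $i$ and the essential variables of $F_i$ has no repeated color. For $0\le c\le\chi$, let $v^c$ agree with $u_k$ on colors at most $c$ and with $w_k$ elsewhere. For $j$ of color $c$, set

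$$\gamma_j:=F(v^{c-1}+\xi_j\mathbf e_j)-F(v^{c-1}),\qquad g_{k,j}:=\Big(1-\frac{\theta c}{\chi+1}\Big)\gamma_j.$$

Put $G_k:=F(w_k)+\sum_jg_{k,j}$ and $E_k:=G_k-H_k(u_k)$.

**Step 4:** Let $D_{k,j}:=\{j\}\cup\bigcup_{l\le k}\operatorname{supp}g_{l,j}$. Let $b_{k,j}$ be the smallest number $2^\nu$, $\nu\in\mathbb Z$, with $b_{k,j}^2\ge\sum_{i\in D_{k,j}}\rho_{k,i}^2$. Set $\beta_{k,j}:=32\tau b_{k,j}^2/\sigma$ and

$$\Psi_k(x):=\Psi_{k-1}(x)+\big(E_k-\nabla\Psi_{k-1}(u_k)\big)^T(x-u_k)+\sum_j\phi_{\beta_{k,j}}\big(g_{k,j}^T(x-u_k)\big). \tag{2.7}$$

**Step 5:** If $k=K$, stop. Otherwise increase $k$ by one and return to Step 1.

---

Until Theorem 2.7, we analyze the ideal run in which every recovery is exact.

**Remark 2.3.** Steps 1 and 2 use no evaluations of $P$. The coloring can be found greedily, since each index conflicts with at most $m(m-1)$ others. Fast coordinates have $\xi_j=0$. Hence Lemma 2.1 gives

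$$D_{k,j}\subseteq C_j,\qquad\|g_{k,j}\|\le8\tau\rho_{k-1,j}\le8\tau b_{k,j}. \tag{2.8}$$

Every argument of $F$ or $\widetilde F$ mixes the coordinates of two points of $X$. By Lemma 2.1, $H_k$ and $E_k$ are therefore bounded by constants depending on $s,d$. The mapping $S_k$ is bounded as well. By (2.8), each Huber term has a $1$-Lipschitz gradient and involves only the coordinates in $C_j$. Thus $\nabla\Psi_k$ is $(1+mK)$-Lipschitz. Since $\nabla\Psi_k(u_k)=E_k$ and $\nabla\Psi_0(u_0)=0$, we may take $M=c_1(s,d)K$ as a bound on $X$.

The next lemma is the central estimate. It uses (1.2) at combinations of coordinates that depend on the unknown solution.

**Lemma 2.4.** *At every iteration,*

$$G_k^T(u_k-\hat u)\ge\tfrac12Q(u_k)+\sigma\sum_j|g_{k,j}^T(u_k-\hat u)|-4\theta\|u_k-u_{k-1}\|^2. \tag{2.9}$$

*Proof.* Let $I$ be the set of indices of color $c$, and write $v=v^{c-1}$. For $j\in I$, put $\ell_j:=Q(v+\xi_j\mathbf e_j)-Q(v)$. On the product set of Step 3, each term $F_i(z)(z_i-\hat u_i)$ of $Q(z)$ depends on at most one variable in $I$. Consequently, for every $I'\subseteq I$,

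$$Q(v)+\sum_{j\in I'}\ell_j=Q\Big(v+\sum_{j\in I'}\xi_j\mathbf e_j\Big)\ge0.$$

Applying this with $I'=I$ and with $I'=\{j:\ell_j<0\}$, we obtain

$$\sum_{j\in I}|\ell_j|=Q(v^c)-Q(v)+2\sum_{\ell_j<0}|\ell_j|\le Q(v^c)+Q(v). \tag{2.10}$$

The coloring also gives $F_j(v+\xi_j\mathbf e_j)=F_j(v^c)$. Expanding $\ell_j$ therefore yields

$$\gamma_j^T(u_k-\hat u)=\ell_j+\gamma_j^T(u_k-v)-\xi_jF_j(v^c).$$

The vectors $\gamma_j$, $j\in I$, have disjoint supports, and their sum is $F(v^c)-F(v)$. By the Cauchy–Schwarz inequality and (2.3),

$$\sum_{j\in I}|\gamma_j^T(u_k-v)|\le8\|\xi\|^2,\qquad\sum_{j\in I}|\xi_jF_j(v^c)|\le\|\xi\|^2+Q(v^c).$$

Combining these bounds with (2.10) and summing over the colors gives

$$\sum_j|g_{k,j}^T(u_k-\hat u)|\le3\sum_{c=0}^\chi Q(v^c)+9\chi\|\xi\|^2. \tag{2.11}$$

The weights in Step 3 were chosen so that

$$G_k=(1-\theta)F(u_k)+\frac\theta{\chi+1}\sum_{c=0}^\chi F(v^c).$$

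By (2.3), we have $F(v^c)^T(u_k-\hat u)\ge Q(v^c)-\|F(v^c)\|\|\xi\|\ge\frac12Q(v^c)-2\|\xi\|^2$. Since $\theta\le1/2$, it follows that

$$G_k^T(u_k-\hat u)\ge\tfrac12Q(u_k)+3\sigma\sum_{c=0}^\chi Q(v^c)-2\theta\|\xi\|^2.$$

Now use (2.11), $9\chi\sigma\le2\theta$ and $\|\xi\|\le\|u_k-u_{k-1}\|$. □

From here on, write

$$W:=\sum_{k=1}^K\|u_k-u_{k-1}\|^2,\qquad Y:=\sum_j\rho_{K,j}^2=1+\|a_K\|^2+W,\qquad\Sigma:=\sum_{k,j}|g_{k,j}^T(u_k-\hat u)|.$$

The prediction error splits as $E_k=\delta_k+\sum_jg_{k,j}$, where

$$\delta_k:=(F-\widetilde F)(w_k)-(F-\widetilde F)(u_{k-1}).$$

**Lemma 2.5.** *We have $\sum_{k=1}^K\|\delta_k\|^2\le\theta^2Y$.*

*Proof.* When $j$ is fast at $u_k$, we have $\rho_{k,j}^2\ge(1+\tau^2)\rho_{k-1,j}^2$. These squared scales are nondecreasing and lie in $[1/n,6K]$. Hence $j$ is fast at most $2\Lambda/\tau^2$ times.

The component $\delta_{k,i}$ vanishes unless $B_i$ contains a fast index. It is therefore nonzero at most $2m\Lambda/\tau^2$ times. Since $|w_k|\le a_K$ and $|u_{k-1}|\le a_K$, inequality (2.4) gives

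$$\sum_k\|\delta_k\|^2\le\frac{2m\Lambda}{\tau^2}\cdot4c_0h^2Y=\theta^2Y.\qquad\square$$

**Lemma 2.6.** *The iterates satisfy*

$$\sum_{k=1}^K\big(E_k-\nabla\Psi_{k-1}(u_k)\big)^T(u_k-\hat u)\le\theta+\sigma\Sigma+\theta Y. \tag{2.12}$$

*Proof.* Fix $k$. For $l\le k$, let $\Delta_{l,j}(\zeta)\ge0$ be the value at $u_k+\zeta$ of the Huber term with indices $l,j$, minus its linearization at $u_k$. By (2.7), $\Psi_k(u_k)=\Psi_{k-1}(u_k)$ and $\nabla\Psi_k(u_k)=E_k$. Thus

$$\Psi_k(u_k+\zeta)=\Psi_{k-1}(u_k)+E_k^T\zeta+\theta\|\zeta\|^2+\sum_j\sum_{l\le k}\Delta_{l,j}(\zeta).$$

Each coordinate lies in at most $m$ sets $C_j$. We use half of $\theta\|\zeta\|^2$ against $\delta_k^T\zeta$ and distribute the other half among these sets. This gives

$$\Psi_k(u_k+\zeta)\ge\min\Psi_{k-1}-\frac{\|\delta_k\|^2}{2\theta}+\sum_jf_{k,j}(\zeta_{C_j}), \tag{2.13}$$

where, for $z\in\mathbb R^{C_j}$,

$$f_{k,j}(z):=g_{k,j}^Tz+\frac\theta{2m}\|z\|^2+\sum_{l\le k:\ b_{l,j}=b_{k,j}}\Delta_{l,j}(z).$$

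Fix $j$, and write $b=b_{k,j}$ and $\beta=\beta_{k,j}$. The restrictions of $u_k$ and $u_l$ to $D_{k,j}$ have norm at most $b$. For $\|z\|\le2b$ and every $l$ in the last sum, (2.8) implies

$$|g_{l,j}^T(u_k+z-u_l)|\le8\tau b\cdot4b=\sigma\beta.$$

All these Huber terms are thus in their quadratic range. On the ball $\|z\|\le2b$,

$$f_{k,j}(z)=g_{k,j}^Tz+\tfrac12z^TA_{k,j}z,\qquad A_{k,j}:=\frac\theta mI+\frac1\beta\sum_{l\le k:\ b_{l,j}=b}g_{l,j}g_{l,j}^T.$$

The minimizer of this quadratic has norm at most $8m\tau b/\theta\le b$. It is interior to the ball, so it minimizes the convex function $f_{k,j}$ globally. Hence

$$\min f_{k,j}=-\tfrac12g_{k,j}^TA_{k,j}^{-1}g_{k,j}. \tag{2.14}$$

If $A'=A+gg^T/\beta$ with $A$ positive definite, then

$$\frac{g^TA'^{-1}g}{\beta}=1-\frac{\det A}{\det A'}\le\log\frac{\det A'}{\det A}.$$

The sequence $b_{k,j}$ is nondecreasing in $k$. Over the iterations on which it equals $b$, these logarithms telescope. By (2.5) and (2.8), the eigenvalues of $A_{k,j}$ are at most $(1+K)\theta/m$. Therefore

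$$\sum_{k:\ b_{k,j}=b}g_{k,j}^TA_{k,j}^{-1}g_{k,j}\le\beta m\log(1+K)\le\beta m\Lambda.$$

The distinct values of $b^2$ sum to at most $\frac43b_{K,j}^2$, and $\sum_jb_{K,j}^2\le4mY$. Consequently,

$$\frac12\sum_{k,j}g_{k,j}^TA_{k,j}^{-1}g_{k,j}\le\frac{86m^2\Lambda\tau}{\sigma}Y\le\frac\theta2Y.$$

Together with (2.13), (2.14), Lemma 2.5 and $\min\Psi_0=0$, this shows that $\Psi_K(\hat u)\ge-\theta Y$. Expand $\Psi_K(\hat u)$ by (2.7), and use $\|\hat u\|\le1$ and $\phi_\beta(t)\le\sigma|t|$. The result is (2.12). □

We now state the main result in the original scaling.

**Theorem 2.7.** *Under (A1)–(A3), Algorithm 1 uses $\widetilde O(K)$ evaluations of $P$. For fixed $s,d$, it uses polynomially many, in $n$ and $K$, real arithmetic operations and projections onto the intersection of $U$ with a ball. With probability at least $2/3$, its iterates lie in $U$ and satisfy*

$$\frac1K\sum_{k=1}^K\|r(u_k)\|^2\le\frac{384L^2R^2}{K^{1+1/(3s)}},\qquad\frac\mu K\sum_{k=1}^K\|u_k-\hat u\|^2\le\frac{216LR^2}{K^{1+1/(3s)}}. \tag{2.15}$$

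*In particular, $\widetilde O(\lambda^{2-2/(3s+1)})$ evaluations give a point $u\in U$ with $\|r(u)\|\le\varepsilon$, with probability at least $2/3$.*

*Proof.* Consider first the normalized ideal run. We have

$$\sum_k(u_k-u_{k-1})^T(u_k-\hat u)\ge\tfrac12W-\tfrac12\|\hat u\|^2.$$

The remaining part of $S_k(u_k)_j$ equals $\operatorname{sign}(u_{k,j})(a_{k,j}-a_{k-1,j})$. It is nonzero only when $|u_{k,j}|=a_{k,j}$. Its products with $u_{k,j}-\hat u_j$ therefore sum to at least

$$\sum_k(a_{k,j}-a_{k-1,j})(a_{k,j}-|\hat u_j|)\ge\tfrac12a_{K,j}^2-a_{K,j}|\hat u_j|\ge\tfrac14a_{K,j}^2-\hat u_j^2.$$

It follows that

$$\sum_kS_k(u_k)^T(u_k-\hat u)\ge\tfrac12W+\tfrac14\|a_K\|^2-\tfrac32. \tag{2.16}$$

By construction,

$$G_k=V_k(u_k)+\big(E_k-\nabla\Psi_{k-1}(u_k)\big)-10\theta S_k(u_k).$$

Using (2.12), (2.16) and $Y=1+\|a_K\|^2+W$, we find

$$\sum_kG_k^T(u_k-\hat u)\le\sum_kV_k(u_k)^T(u_k-\hat u)+\sigma\Sigma-4\theta W+17\theta.$$

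On comparing this with the sum of (2.9), the terms in $\Sigma$ and $W$ cancel:

$$\frac12\sum_kQ(u_k)\le\sum_kV_k(u_k)^T(u_k-\hat u)+17\theta. \tag{2.17}$$

Let $t=2/(M\sqrt J)$ be the step length in Step 2. Since $\hat u\in X$,

$$2tV_k(x_l)^T(x_l-\hat u)\le\|x_l-\hat u\|^2-\|x_{l+1}-\hat u\|^2+t^2M^2.$$

This requires neither continuity nor monotonicity of $V_k$. Averaging over $l$ shows that the expectation of $V_k(u_k)^T(u_k-\hat u)$, given the past, is at most $2M/\sqrt J\le\theta/K$. By (2.17), $\mathbb E\sum_kQ(u_k)\le36\theta$.

Since $Q\ge0$, Markov's inequality gives $\sum_kQ(u_k)\le144\theta$ with probability at least $3/4$. The actual run agrees with the ideal run unless one of the $K+1$ recoveries fails, which has probability at most $1/12$. (If a failure makes a step impossible, the run is stopped.) Now (2.3) and rescaling prove (2.15).

The grid in Step 0 has $O(h^{-1}\Lambda)=O(K^{1/s}\Lambda^{5/2})$ values per coordinate. By Lemma 2.2, that step costs $\widetilde O(K)$ evaluations. Each execution of Step 3 costs $O(\Lambda)$. The bound on the other work follows from Lemma 2.2 and Remark 2.3.

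Finally, take $K=\lceil(384\lambda^2)^{3s/(3s+1)}\rceil$ and return the iterate with the smallest residual. □

## 3. Worst-case test problems

The following family shows that the gain in Theorem 2.7 has the right order in $s$.

**Theorem 3.1.** *Fix $s\ge2$ and let $\lambda$ be sufficiently large. There are a dimension $n\le\lambda^2$ and a banded pattern with $d=s$ that have the following property. Suppose that a randomized method finds $\|P(u)\|\le\varepsilon$ with probability at least $1/2$ for every mapping with this pattern that satisfies (A1) and (A2) with $\mu=0$ and $U=\Omega=\mathbb R^n$. Then its worst-case number of evaluations is at least $c_s\lambda^{2-8/(s+3)}$, where $c_s>0$.*

*Proof.* Put $p=s-1$ and $\omega=\frac14(2K)^{-2/p}$. Split $u\in\mathbb R^{pK}$ into blocks $u^1,\dots,u^K$ of length $p$. Choose $\hat u$ uniformly in $[0,1]^{pK}$. Let $\Pi$ be the projection onto $[-\omega,\omega]^p$, and put

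$$\psi(t):=\min\{1,\max\{0,2-t/\omega\}\}.$$

Define $P$ blockwise by

$$P^1(u):=\Pi(u^1-\hat u^1),\qquad P^{k+1}(u):=\psi\big(\|u^k-\hat u^k\|_\infty\big)\,\Pi(u^{k+1}-\hat u^{k+1}).$$

This mapping satisfies (A3) with $d=s$. It satisfies (1.2) with $\mu=0$, since $\Pi(z)^Tz\ge0$. Moreover,

$$\|P^{k+1}(u)-P^{k+1}(v)\|\le\sqrt p\,\|u^k-v^k\|+\|u^{k+1}-v^{k+1}\|.$$

Thus we may take $L=1+\sqrt p$, $u_0=0$ and $R=\sqrt{pK}$. If $\|P(u)\|\le\omega/2$, induction on $k$ gives $\|u^k-\hat u^k\|_\infty\le\omega/2$ for every block.

Consider a method that makes at most $K-1$ evaluations, and fix its random choices. Add dummy queries if necessary, and regard its output as the $K$th query. Run it with modified answers, in which all blocks beyond the $t$th are set to zero at query $t$. Its $t$th query $z_t$ then depends only on $\hat u^1,\dots,\hat u^{t-1}$. A union bound shows that, with probability at least $1-K^2(4\omega)^p=3/4$,

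$$\|z_t^k-\hat u^k\|_\infty\ge2\omega\qquad(1\le t\le k\le K).$$

On this event the modified answers are the true answers, and the output has residual greater than $\omega/2$. Averaging over the method's random choices, we find a fixed $\hat u$ for which it fails with probability at least $3/4$.

With $\varepsilon=\omega/2$, this family has

$$(LR/\varepsilon)^2=64p(1+\sqrt p)^2K(2K)^{4/p}. \tag{3.1}$$

Choose the largest $K$ for which (3.1) is at most the prescribed $\lambda^2$, and rescale. Then $K$ has order $\lambda^{2p/(p+4)}=\lambda^{2-8/(s+3)}$. □

**Remark 3.2.** Taking $p=\lceil2\log_2(2K)\rceil$ in (3.1) gives a lower bound of order $\lambda^2/\log^2\lambda$. Thus the extragradient exponent cannot be improved if $s$ and $d$ may grow logarithmically with $\lambda$.

## 4. Monotone equations and complementarity problems

For $\Omega=\mathbb R^n_+$, the residual is $r(u)=\min\{2Lu,P(u)\}$. The equation $r(u)=0$ is then the complementarity problem for $P$. The next theorem covers this case, as well as equations and general boxes.

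**Theorem 4.1.** *Assume (A1)–(A3) in the form used in Section 2, and let $0<\eta<1$. Each of the following holds with probability at least $1-\eta$.*

*(i) If $\mu>0$, a point $u\in U$ with $\|u-\hat u\|\le\varepsilon$ can be found with $\widetilde O(\kappa^{1-1/(3s+1)})$ evaluations. The dependence on $R/\varepsilon$ and $1/\eta$ is polylogarithmic.*

*(ii) If $P$ is monotone and $U=\Omega$, a point $u\in\Omega$ with $\|r(u)\|\le\varepsilon$ can be found with $\widetilde O(\lambda^{1-1/(3s+1)})$ evaluations.*

*Proof.* For (i), take $K=\lceil(7776\kappa)^{3s/(3s+1)}\rceil$. By (2.15), the mean of the iterates is within $R/6$ of $\hat u$ with probability at least $2/3$. Perform $q$ independent runs. By Hoeffding's inequality, more than half of the means have this property, except with probability $e^{-q/18}$.

Select a mean that is within $R/3$ of more than half of the means. On the good event such a mean exists, and it is within $R/2$ of $\hat u$. Restart there with $R/2$ in place of $R$. Repeating this $\lceil\log_2(R/\varepsilon)\rceil$ times, with $q$ chosen for a union bound, proves (i).

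For (ii), put $\nu=\varepsilon/(2R)$ and $P_\nu(u)=P(u)+\nu(u-u_0)$. This mapping is $\nu$-strongly monotone and has the same pattern as $P$. Its variational inequality on $\Omega$ has a unique solution $u_\nu$. Testing that inequality at $\hat u$ and using (1.2) gives $(u_\nu-u_0)^T(\hat u-u_\nu)\ge0$. Hence $\|u_\nu-u_0\|\le R$.

Thus $P_\nu$ satisfies the hypotheses of (i), with solution $u_\nu$ and condition number $2\lambda+1$. Since $u_\nu=\Gamma_\Omega(u_\nu-P_\nu(u_\nu)/(2L))$, we have $\|r(u_\nu)\|\le\nu R=\varepsilon/2$. The mapping $r$ is $5L$-Lipschitz, so it suffices to approximate $u_\nu$ within $\varepsilon/(10L)$. □

**Remark 4.2.** No method whose points stay in the span of earlier values of $P$ can match part (i). For $U=\mathbb R^n$ and $u_0=0$, this includes the method of [1].

The usual chain example shows this. Let $0<\mu\le1$, $n\ge2/\mu$ and

$$P_1(u)=(1+\mu)u_1-1,\qquad P_j(u)=(1+\mu)u_j-u_{j-1}\quad(j\ge2).$$

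This mapping is $\mu$-strongly monotone and $3$-Lipschitz, with $s=d=2$ and $\hat u_j=(1+\mu)^{-j}$. After $k$ evaluations, a span method has changed only the first $k$ coordinates. For $k\le1/(4\mu)$, its squared relative error is at least

$$(1+\mu)^{-2k}-(1+\mu)^{-2n}\ge e^{-1/2}-\tfrac1{16}>\tfrac14.$$

It therefore needs on the order of $\kappa$ evaluations to halve the error.

## 5. Conclusions

For Lipschitz equations with a Minty solution, bounded row and column sparsity lowers the exponent of the evaluation complexity. This requires no smoothness, no decomposition into monotone terms and no knowledge of the pattern. For fixed $d\ge s\ge2$, the optimal exponent of $LR/\varepsilon$ lies between $2-8/(s+3)$ and $2-2/(3s+1)$, when logarithms of the dimension are ignored. The same method improves the black-box bounds for the sparse monotone problems of Section 4.

The exact exponent is not determined here. The test problems of Theorem 3.1 are not monotone, so no optimality is claimed for Theorem 4.1. Algorithm 1 has large constants and substantial arithmetic cost, and a practical version remains to be developed.
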